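# Approximating the All-Pairs Flow Bound for the Shared Multicast Tree Problem with Three Node Indices

Claude

*Autonomous unpublished manuscript*

### Size versus strength of LP relaxations

**Abstract** The Shared Multicast Tree problem (SMT) asks for one tree over which $k$ destinations among $n$ wireless devices exchange messages at minimum total power. Ivanova and Haugland matched the LP bound of their basic all-pairs flow model by a model with $O(kn^2)$ variables. Their result does not cover the strengthened all-pairs model, which has $\Theta(k^2n^2)$ variables and whose bound, as we show, can be $\Omega(n)$ times larger. For positive symmetric power requirements and every $\varepsilon\in(0,1]$, we give an exact MILP formulation of size $O(kn^2/\varepsilon^2)$ whose LP bound is at least $1/(1+\varepsilon)$ times that of the strengthened model. If each device has at most $R$ power levels, size $O(R^2kn^2)$ suffices with no loss. For the intermediate all-pairs model that those authors use in constraint generation, we determine the worst-case number of inequalities needed for a relaxation contained in theirs. It is $\Theta(kn^2\min\{k,R\})$ when $n\ge 2k\ge10$ and $R\ge3$. Our guarantees do not extend to their common-flow models, for which containment needs $\Omega(k^2n^2)$ inequalities in the same range of $n$ and $k$. On some instances, however, the new bound exceeds those of both of their strongest models by a factor approaching 2.

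**Keywords** Wireless multicast, shared tree, LP bound, extended formulation, fooling set

## 1 Introduction

A wireless transmission is heard by every device within range of the sender. A device that forwards a message to several neighbours therefore pays only for the most demanding of them [1]. When all members of a group act as sources, routing is simplest if they share one tree. The Shared Multicast Tree problem (SMT) is to choose this tree so that the power, summed over all sources, is minimum.

Exact methods for SMT need lower bounds that are both strong and cheap to compute. Ivanova and Haugland [2] compare eight MILP models. Their main result is that the model X2, which has a flow for every pair of destinations, is matched in strength by the model F1-VI, whose variables have only three node indices.

The all-pairs flows become useful only after valid inequalities are added, giving the model X2-VI. In the experiments of [2], the average bound of F1-VI is 8–17% below the optimum. That of X2-VI is within 0.3%, and coincides with the average bound of the common-flow model F2-VI. Both strong models have four node indices, which makes them expensive. For constraint generation, [2] uses a model between X2 and X2-VI that we call X2-P.

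We extend the removal of the fourth node index from X2 to X2-P and X2-VI. Let $n$ be the number of nodes and $k$ the number of destinations. We construct two exact formulations, L and L-VI, and prove the following.

1. For $\varepsilon\in(0,1]$, model L has size $O(kn^2/\varepsilon)$ and model L-VI has size $O(kn^2/\varepsilon^2)$. Their bounds are at least $1/(1+\varepsilon)$ times those of X2-P and X2-VI, respectively. With at most $R$ power levels per node, sizes $O(Rkn^2)$ and $O(R^2kn^2)$ give relaxations contained in those of X2-P and X2-VI (Corollary 1). In contrast, F1-VI can lose a factor $\Omega(n)$ (Proposition 4).
2. The new bounds can exceed those of both X2-VI and F2-VI. The factor approaches 2 for general symmetric powers, and $4/3$ for points in the plane with path-loss exponent at least $\log_2 5$ (Proposition 5).
3. For $n\ge2k\ge10$ and $R\ge3$, containment in the relaxation of X2-P takes $\Theta(kn^2\min\{k,R\})$ inequalities in the worst case. Containment in the common-flow relaxation takes $\Omega(k^2n^2)$ inequalities, whatever the powers are (Section 5).

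The construction rests on one observation. If a node has two tree edges of power at least $\lambda$, then it transmits with power at least $\lambda$ for every source. One variable recording this event can replace the comparison of all pairs of sources.

### 1.1 Related work

Shared broadcast trees were introduced by Papadimitriou and Georgiadis [3], and treated by integer programming by Yuan and Haugland [4]. Ivanova [5] considered the multicast version. The closest work to ours is [2] and the journal article [6] by the same authors. Model names follow [2], without the prefix SMT. We use the definitions and validity of those models, but none of the comparison theorems.

Inequalities linking flows to cumulative power variables appear in single-source multicast models [7]. Baumann and Buchheim [8] give polyhedral descriptions of the power of a node in range assignment problems. Node variables and the change of root by flow reversal go back to the Steiner tree formulations of Goemans and Myung [9]. The common-flow relaxation is due to Polzin and Vahdati Daneshmand [10].

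We borrow three general techniques: disaggregation of variables over a disjunction [11], extended formulations with a parameter that trades size for strength [12], and fooling-set bounds on formulation size [13, 14].

### 1.2 Assumptions and notation

Let $G=(V,E)$ be a complete graph on $n$ nodes, and let $A$ contain both orientations of every edge. The set of destinations is $D\subseteq V$, with $k=|D|\ge2$. Power requirements satisfy $p_{ij}=p_{ji}>0$. An instance is *Euclidean* if its nodes are points in the plane and $p_{ij}$ is their distance raised to a fixed power $\alpha\ge2$. No geometry is assumed unless stated.

The *power levels* of node $i$ form the set $\Lambda_i=\{p_{ij}:j\neq i\}$. The bracket $[\,\cdot\,]$ is 1 if the enclosed statement holds and 0 otherwise, and $a^+=\max\{a,0\}$.

The continuous relaxation of a model M is LP(M), and its optimal value is $\operatorname{val}(\mathrm M)$. All models share variables $(x,y,z)$, defined below, and have the same objective. We say that M *refines* M′ if the projection of LP(M) onto these variables is contained in that of LP(M′). This implies $\operatorname{val}(\mathrm M)\ge\operatorname{val}(\mathrm M')$. The *size* of a model is its number of variables and constraints.

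Section 2 defines the problem and Section 3 the models. Section 4 compares their bounds, Section 5 proves the lower bounds on size, and Section 6 concludes.

## 2 The Shared Multicast Tree Problem

A *Steiner tree* is a tree in $G$ that contains $D$ and has all its leaves in $D$. A message from $s\in D$ travels along the tree directed away from $s$. Every node pays the largest power requirement among its outgoing arcs, or nothing if it has none.

**Problem 1** (SMT) Find a Steiner tree that minimizes these payments, summed over all nodes and all sources $s\in D$.

A Steiner tree $T$ is encoded by a binary *tree vector* $(x,y,z)$. We set $z_{ij}=1$ for the edges of $T$, and $x^s_{ij}=1$ for the arcs of $T$ directed away from $s$. If node $i$ has outgoing arcs for source $s$, we set $y^s_{ij}=1$ for one such arc of largest power, with ties broken by a fixed rule. All other entries are zero.

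For any vector $y$ and any $\lambda>0$, put

$$Y^s_i(\lambda)=\sum_{j:\,p_{ij}\ge\lambda}y^s_{ij},\qquad\text{so that}\qquad \sum_j p_{ij}y^s_{ij}=\int_0^\infty Y^s_i(\lambda)\,d\lambda .$$

## 3 MILP Formulations

Sections 3.1 and 3.2 restate the models of [2]. Section 3.3 introduces the new ones. Constraints hold for all admissible indices unless a range is given.

### 3.1 Models based on broadcast trees [X1-VI, X2, X2-P, X2-VI]

Model X1-VI has binary variables $x,y,z$ and reads

$$
\begin{aligned}
\min\ &\sum_{s\in D}\sum_{(i,j)\in A}p_{ij}y^s_{ij} && &&\text{(1a)}\\
\text{s.t. }\ &x^s_{ij}+x^s_{ji}=z_{ij}, && &&\text{(1b)}\\
&\textstyle\sum_j x^s_{ji}=1-[i=s], && i\in D, &&\text{(1c)}\\
&\textstyle z_{il}\le\sum_j x^s_{ji}\le\min\{1,\sum_j x^s_{ij}\}, && i\notin D,\ l\ne i, &&\text{(1d)}\\
&\textstyle\sum_j x^s_{ji}\le\sum_{j\ne s}y^s_{ij}, && i\notin D, &&\text{(1e)}\\
&x^s_{ij}\le Y^s_i(p_{ij}), && &&\text{(1f)}\\
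&\textstyle\sum_j y^s_{sj}=1. && &&\text{(1g)}
\end{aligned}
$$

Model X2 adds a flow $f^{st}$ for every ordered pair of distinct destinations:

$$
\begin{aligned}
&\textstyle\sum_j(f^{st}_{ij}-f^{st}_{ji})=[i=s]-[i=t], &&\text{(2a)}\\
&0\le f^{st}_{ij}=f^{ts}_{ji}\le x^s_{ij}. &&\text{(2b)}
\end{aligned}
$$

Write $F^{st}_i(\lambda)=\sum_{j:\,p_{ij}\ge\lambda}f^{st}_{ij}$. Model X2-VI is X2 together with

$$
\begin{aligned}
&F^{st}_i(\lambda)\le Y^s_i(\lambda), &&\lambda\in\Lambda_i, &&\text{(2c)}\\
&f^{st}_{ij}\le f^{st'}_{ij}+f^{t't}_{ij}, && s,t,t'\text{ distinct}, &&\text{(2d)}\\
&\textstyle x^s_{ij}\le\sum_{t\ne s}f^{st}_{ij}. && &&\text{(2e)}
\end{aligned}
$$

Model X2-P is X2 together with (2c) alone.

### 3.2 Models based on a rooted tree [F1-VI, F2, F2-VI]

Fix a root $s_0\in D$. Model F1-VI has arc variables $\bar x$ and a unit $s_0$–$t$ flow $g^t$ with $0\le g^t\le\bar x$ for every destination $t\ne s_0$. With $g^{s_0}=0$, the shared variables are given by

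$$x^t_{ij}=\bar x_{ij}-g^t_{ij}+g^t_{ji},\qquad z_{ij}=\bar x_{ij}+\bar x_{ji}. \tag{3}$$

The model imposes (1f), (1g) and $\bar x_{is_0}=0$, as well as $g^t_{ti}=0$ and $g^t_{it}=\bar x_{it}$ for $t\ne s_0$. For $i\notin D$ and $s\in D$, it also requires

$$\textstyle\sum_j\bar x_{ji}\le\min\{1,\ \sum_j\bar x_{ij},\ \sum_j y^s_{ij}\}.$$

Model F2 adds a common flow $\check g^{st}\ge0$ for distinct $s,t\in D\setminus\{s_0\}$, subject to

$$g^s_{ij}+g^t_{ij}-\bar x_{ij}\le\check g^{st}_{ij}\le\min\{g^s_{ij},g^t_{ij}\},\qquad \sum_j(\check g^{st}_{ij}-\check g^{st}_{ji})\le[i=s_0]. \tag{4}$$

Model F2-VI further adds (2c)–(2e), with $f^{st}_{ij}=g^t_{ij}+g^s_{ji}-\check g^{st}_{ij}-\check g^{st}_{ji}$. Here $\check g^{st}=0$ if $s_0\in\{s,t\}$. For a tree, this expression is the incidence vector of the path from $s$ to $t$.

### 3.3 The level model [L]

#### 3.3.1 Formulation

Let $\{i,j\}$ be an edge of a Steiner tree. Take the largest power of another tree edge at $i$, or 0 if there is none, and let $q_{ij}$ be the minimum of this number and $p_{ij}$. Then $q_{ij}$ belongs to

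$$Q_{ij}=\{0\}\cup\{\lambda\in\Lambda_i:\lambda\le p_{ij}\}.$$

The model records $q_{ij}$ approximately. For every arc $(i,j)$, fix a partition $C_{ij}$ of $Q_{ij}$ into *classes*, one of which is the singleton $\top=\{p_{ij}\}$. The class of a tree edge $\{i,j\}$ *at $i$* is the member of $C_{ij}$ containing $q_{ij}$. The partitions have *width* $\varepsilon$ if

$$\max c-\min c\le\varepsilon p_{ij}\qquad\text{for all }(i,j)\in A,\ c\in C_{ij}.$$

Let $r=\max|C_{ij}|$. We use two choices of partitions.

- For $\varepsilon\in(0,1]$, cut $[0,p_{ij})$ into intervals of length at most $\varepsilon p_{ij}$. This gives width $\varepsilon$ and $r\le\lceil1/\varepsilon\rceil+1$.
- If every node has at most $R$ power levels, take singletons. This gives width 0 and $r\le R+1$.

For a node $i$ and $\lambda>0$, divide the pairs $(j,c)$ with $p_{ij}\ge\lambda$ and $c\in C_{ij}$ into three sets:

$$
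\mathcal M_i(\lambda):\ \lambda\le\min c,\qquad
\mathcal U_i(\lambda):\ \min c<\lambda\le\max c,\qquad
\mathcal O_i(\lambda):\ \max c<\lambda .
$$

Suppose a tree edge $\{i,j\}$ has class $c$ at $i$. If $(j,c)\in\mathcal M_i(\lambda)$, then $i$ has multiple tree edges of power at least $\lambda$. If $(j,c)\in\mathcal O_i(\lambda)$, then $\{i,j\}$ is the only one. For $\mathcal U_i(\lambda)$, the class leaves this undecided.

We introduce nonnegative continuous variables. For a tree, they indicate the following events.

| Variable | Event |
|---|---|
| $w_i$ | node $i$ is in the tree |
| $b_i(\lambda)$, $\lambda\in\Lambda_i$ | at least two tree edges at $i$ have power at least $\lambda$ |
| $e_{ijc}$ | $\{i,j\}$ is a tree edge of class $c$ at $i$ |
| $u^s_{ijc}$ | $e_{ijc}=1$, and the message of $s$ passes from $i$ to $j$ |
| $v^s_{ijc}$ | $e_{ijc}=1$, and the message of $s$ passes from $j$ to $i$ |

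Model L consists of X1-VI and the following constraints, where $\lambda$ ranges over $\Lambda_i$:

$$
\begin{aligned}
&\textstyle\sum_j x^s_{ji}=w_i-[i=s], &&\text{(5a)}\\
&u^s_{ijc}+v^s_{ijc}=e_{ijc}, &&\text{(5b)}\\
&\textstyle\sum_c u^s_{ijc}=x^s_{ij},\qquad\sum_c v^s_{ijc}=x^s_{ji}, &&\text{(5c)}\\
&\textstyle\sum_{(j,c)\in\mathcal M_i(\lambda)}v^s_{ijc}\le b_i(\lambda), &&\text{(5d)}\\
&\textstyle b_i(\lambda)+\sum_{(j,c)\in\mathcal O_i(\lambda)}u^s_{ijc}\le Y^s_i(\lambda), &&\text{(5e)}\\
&\textstyle\sum_{c\ne\top}u^s_{ijc}\le y^s_{ij}, &&\text{(5f)}\\
&\textstyle b_i(\lambda)+\sum_{(j,c)\in\mathcal O_i(\lambda)}e_{ijc}\le w_i, &&\text{(5g)}\\
&e_{ij\top}\le b_i(p_{ij}). &&\text{(5h)}
\end{aligned}
$$

#### 3.3.2 Valid inequalities [L-VI]

To account for (2e), we record the classes at both ends of an edge. For $c\in C_{ij}$ and $d\in C_{ji}$, the variable $\zeta_{ijcd}=\zeta_{jidc}\ge0$ indicates that $\{i,j\}$ is a tree edge of class $c$ at $i$ and class $d$ at $j$. The variable $\xi^s_{ijcd}\ge0$ indicates that, in addition, the message of $s$ passes from $i$ to $j$. Model L-VI is L together with

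$$
\begin{aligned}
&\xi^s_{ijcd}+\xi^s_{jidc}=\zeta_{ijcd}, &&\text{(6a)}\\
&\textstyle\sum_d\xi^s_{ijcd}=u^s_{ijc},\qquad\sum_d\xi^s_{jidc}=v^s_{ijc}, &&\text{(6b)}\\
&\textstyle\sum_{s\in D}\xi^s_{ijcd}\ge\zeta_{ijcd}. &&\text{(6c)}
\end{aligned}
$$

**Proposition 1** *Models L and L-VI are exact formulations of SMT, of sizes $O(rkn^2)$ and $O(r^2kn^2)$, respectively.*

*Proof* The sizes follow by counting indices, since $|\Lambda_i|<n$. Both models contain the exact formulation X1-VI. It therefore suffices to show that every tree vector, extended by the indicators above, is feasible.

Equations (5a)–(5c), (6a) and (6b) hold by definition. At most one arc enters $i$ for source $s$. If its pair $(j,c)$ is in $\mathcal M_i(\lambda)$, then $b_i(\lambda)=1$. This gives (5d).

If $b_i(\lambda)=1$, the sums in (5e) and (5g) vanish and $w_i=1$. Moreover, some edge of power at least $\lambda$ is directed out of $i$, so $Y^s_i(\lambda)=1$. If $b_i(\lambda)=0$, each of the two sums is at most 1. The sum in (5e) equals 1 only if $Y^s_i(\lambda)=1$, and the sum in (5g) only if $w_i=1$. Thus (5e) and (5g) hold.

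An edge whose class at $i$ is not $\top$ is the unique tree edge of largest power at $i$, which gives (5f). An edge of class $\top$ is accompanied by another of at least the same power, which gives (5h). Finally, each side of a tree edge contains a destination, which gives (6c). □

## 4 Relations Between the Models

We turn a solution of a level model into a solution of an all-pairs model. The first two lemmata construct the flows, and the third bounds their violation of (2c).

**Lemma 1** *For any feasible solution to LP(L), the values $f^{st}_{ij}=(x^s_{ij}-x^t_{ij})^+$ satisfy (2a), (2b) and*

$$f^{st}_{ij}\le\sum_{c\in C_{ij}}\min\{u^s_{ijc},v^t_{ijc}\}. \tag{7}$$

*Proof* By (1b), $x^s_{ij}-x^t_{ij}=x^t_{ji}-x^s_{ji}$. This gives (2b) and

$$f^{st}_{ij}-f^{st}_{ji}=x^s_{ij}-x^t_{ij}=x^t_{ji}-x^s_{ji}. \tag{8}$$

Summing (8) over $j$ and applying (5a) gives (2a). By (5c), $f^{st}_{ij}\le\sum_c(u^s_{ijc}-u^t_{ijc})^+$. Each term is at most $u^s_{ijc}$. By (5b), it is also at most $e_{ijc}-u^t_{ijc}=v^t_{ijc}$. □

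**Lemma 2** *For any feasible solution to LP(L-VI), there are flows satisfying (2a), (2b), (2d), (2e) and (7).*

*Proof* Fix an edge $\{i,j\}$ and classes $c,d$ with $\zeta_{ijcd}>0$. By (6a), and by (6c) for both orientations, the vector $(\xi^s_{ijcd}/\zeta_{ijcd})_{s\in D}$ lies in

$$\Big\{a\in[0,1]^D:\ 1\le\sum_s a_s\le k-1\Big\}.$$

This polytope is integral, as its constraint matrix is totally unimodular. Hence there are weights $\omega_{cd}(W)\ge0$ on the nonempty proper subsets $W$ of $D$ such that

$$\sum_W\omega_{cd}(W)=\zeta_{ijcd},\qquad\sum_{W\ni s}\omega_{cd}(W)=\xi^s_{ijcd}.$$

If $\zeta_{ijcd}=0$, take all weights to be zero. One may think of $W$ as the destinations on the side of $i$. Define

$$f^{st}_{ij}=\sum_{c,d}\ \sum_{W:\,s\in W,\ t\notin W}\omega_{cd}(W).$$

For the arc $(j,i)$, use the same weights with each $W$ replaced by $D\setminus W$. By (6a), these weights represent the values $\xi^s_{jidc}$ in the same way, so what follows applies to both orientations.

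By (5c) and (6b), the sets containing $s$ have total weight $x^s_{ij}$. This gives (2b) and (8), and (2a) follows as in Lemma 1.

Suppose $s\in W$ and $t\notin W$. Then $W$ contributes to $f^{st'}_{ij}$ if $t'\notin W$, and to $f^{t't}_{ij}$ otherwise. This proves (2d). Every $W$ containing $s$ omits some destination, which proves (2e).

Finally, the contribution of $(c,d)$ to $f^{st}_{ij}$ is at most $\min\{\xi^s_{ijcd},\xi^t_{jidc}\}$. Summing over $d$ by (6b), and then over $c$, gives (7). □

**Lemma 3** *Let the partitions have width $\varepsilon\ge0$. Take a feasible solution to LP(L) and flows satisfying (7), and put $\Delta^s_i(\lambda)=\sum_{(j,c)\in\mathcal U_i(\lambda)}u^s_{ijc}$. Then*

$$F^{st}_i(\lambda)\le Y^s_i(\lambda)+\Delta^s_i(\lambda)\qquad\text{for all }t\neq s\text{ and }\lambda>0,$$

*and*

$$\int_0^\infty\Delta^s_i(\lambda)\,d\lambda\le\varepsilon\sum_jp_{ij}y^s_{ij}.$$

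*Proof* First let $\lambda\in\Lambda_i$. In (7), bound the minimum by $v^t_{ijc}$ on $\mathcal M_i(\lambda)$ and by $u^s_{ijc}$ elsewhere. This yields

$$F^{st}_i(\lambda)\le\sum_{(j,c)\in\mathcal M_i(\lambda)}v^t_{ijc}+\sum_{(j,c)\in\mathcal O_i(\lambda)}u^s_{ijc}+\Delta^s_i(\lambda).$$

Now apply (5d) for $t$, and then (5e) for $s$. For other $\lambda\le\max\Lambda_i$, no quantity changes when $\lambda$ is rounded up to the next element of $\Lambda_i$. For $\lambda>\max\Lambda_i$, all quantities vanish.

A pair $(j,c)$ belongs to $\mathcal U_i(\lambda)$ exactly when $\min c<\lambda\le\max c$, and never when $c=\top$. Therefore, by (5f),

$$\int_0^\infty\Delta^s_i(\lambda)\,d\lambda=\sum_j\sum_{c\ne\top}(\max c-\min c)\,u^s_{ijc}\le\varepsilon\sum_jp_{ij}y^s_{ij}.\qquad\square$$

The error $\Delta^s_i$ does not depend on $t$. One correction of $y^s$ therefore serves all flows leaving $s$.

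**Proposition 2** *For all partitions, L refines both X2 and F1-VI.*

*Proof* The first claim follows from Lemma 1. For the second, take $\bar x=x^{s_0}$ and $g^t=(x^{s_0}-x^t)^+$. By Lemma 1, $g^t\le\bar x$ is a unit $s_0$–$t$ flow for $t\ne s_0$, and (8) gives (3). By (1b) and (1c), $x^t_{it}=0$ and $x^t_{ti}=z_{ti}$. Hence $g^t_{it}=\bar x_{it}$ and $g^t_{ti}=0$. The remaining constraints follow from (1c)–(1g) and (5a). □

**Proposition 3** *If the partitions have width $\varepsilon\ge0$, then*

$$\operatorname{val}(\text{X2-P})\le(1+\varepsilon)\operatorname{val}(\text{L}),\qquad\operatorname{val}(\text{X2-VI})\le(1+\varepsilon)\operatorname{val}(\text{L-VI}).$$

*If $\varepsilon=0$, then L refines X2-P and L-VI refines X2-VI.*

*Proof* Take a feasible solution to LP(L) or LP(L-VI), with the flows of Lemma 1 or Lemma 2, respectively. Of the required constraints, only (2c) can fail. If $\varepsilon=0$, all sets $\mathcal U_i(\lambda)$ are empty, and (2c) holds by Lemma 3.

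In general, we keep $x,z,f$ and replace $y$ by a vector $\hat y$. Fix $i$ and $s$, and list the other nodes as $j_1,\dots,j_{n-1}$ in non-increasing order of $p_{ij}$. Put $H_0=0$ and

$$H_h=\max\Big\{\sum_{l\le h}y^s_{ij_l},\ \max_{t\ne s}\sum_{l\le h}f^{st}_{ij_l}\Big\},\qquad\hat y^s_{ij_h}=H_h-H_{h-1}.$$

A maximum of non-decreasing sequences is non-decreasing, and its increment is at most the largest of their increments. Thus

$$0\le\hat y^s_{ij}\le\max\{y^s_{ij},\max_t f^{st}_{ij}\}\le1. \tag{9}$$

The cumulative sums of $\hat y$ are $\hat Y^s_i(\lambda)=\max\{Y^s_i(\lambda),\max_tF^{st}_i(\lambda)\}$. Hence (1f) and (2c) hold.

For (1g), let $i=s$. By (2b) and (1c), $\sum_jf^{st}_{sj}\le\sum_jx^t_{js}=1$, so $H_{n-1}=1$.

For (1e), note that $f^{st}_{is}\le x^s_{is}=0$, so (9) gives $\hat y^s_{is}\le y^s_{is}$. Since $\sum_j\hat y^s_{ij}\ge\sum_jy^s_{ij}$, the right-hand side of (1e) does not decrease.

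The new solution is therefore feasible. By Lemma 3,

$$\sum_jp_{ij}\hat y^s_{ij}=\int_0^\infty\hat Y^s_i(\lambda)\,d\lambda\le\int_0^\infty\big(Y^s_i(\lambda)+\Delta^s_i(\lambda)\big)\,d\lambda\le(1+\varepsilon)\sum_jp_{ij}y^s_{ij}.$$

Summing over $i$ and $s$ completes the proof. □

Propositions 1–3, with the two choices of partitions in Section 3.3.1, give the main result.

**Corollary 1** *Let the power requirements be positive and symmetric.*

*(a) For every $\varepsilon\in(0,1]$, SMT has an exact formulation of size $O(kn^2/\varepsilon^2)$ with LP bound at least $\operatorname{val}(\text{X2-VI})/(1+\varepsilon)$. It has one of size $O(kn^2/\varepsilon)$ with LP bound at least $\operatorname{val}(\text{X2-P})/(1+\varepsilon)$.*

*(b) If every node has at most $R$ power levels, SMT has an exact formulation of size $O(R^2kn^2)$ that refines X2-VI. It has one of size $O(Rkn^2)$ that refines X2-P.*

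*All these formulations refine X2 and F1-VI.*

The earlier three-index model has no guarantee of this kind, for any constant factor.

**Proposition 4** *For every $m\ge2$, there are Euclidean instances with $k=2$ and $n=2m+2$ on which $\operatorname{val}(\text{X2-P})/\operatorname{val}(\text{F1-VI})$ exceeds any given number smaller than $m$.*

*Proof* Place two destinations $s,t$ at distance 1. Place $m$ non-destinations within distance $\delta$ of each of them, and let $\delta\to0$. In X2-P, integrating (2c) shows that source $s$ pays at least $\sum_{(i,j)}p_{ij}f^{st}_{ij}\ge1-o(1)$. The same holds for $t$.

For F1-VI, average the $m^2$ paths from $s$ to $t$ that visit one non-destination near $s$ and then one near $t$. All constraints not involving $y$ hold by convexity. Choose $y^s$ as follows, and $y^t$ symmetrically.

- The source puts value 1 on its longest edge within its cluster.
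- Each non-destination near $s$ puts $1/m^2$ on its longest edge to the other cluster, and $1/m$ on an edge to another non-destination in its own cluster.
- Each non-destination near $t$ puts $1/m$ on its edge to $t$.

This is feasible, and each source pays $1/m+o(1)$. □

The level models also imply inequalities that the four-index models miss.

**Lemma 4** *If $j\ne j'$ and $p_{ij}=p_{ij'}=\lambda$, then every feasible solution to LP(L) satisfies $z_{ij}+z_{ij'}\le w_i+Y^s_i(\lambda)$ for all $s\in D$.*

*Proof* By (1b), (5b) and (5c), $z_{ij}=\sum_ce_{ijc}$, and likewise for $j'$. The two classes $\top$ contribute at most $2b_i(\lambda)$, by (5h). All other classes of the two edges give pairs in $\mathcal O_i(\lambda)$, and contribute at most $w_i-b_i(\lambda)$ by (5g). Finally, $b_i(\lambda)\le Y^s_i(\lambda)$ by (5e). □

**Proposition 5** *Let $B=\max\{\operatorname{val}(\text{X2-VI}),\operatorname{val}(\text{F2-VI})\}$. The following hold for all partitions.*

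*(a) Consider the Euclidean instance in which $D=V$ is the vertex set of a regular $n$-gon with unit sides. As $n\to\infty$,*

$$B\le\big(\tfrac34+o(1)\big)n^2,\qquad\operatorname{val}(\text L)\ge\big(\min\{1,2^\alpha/5\}-o(1)\big)n^2 .$$

*Thus $\operatorname{val}(\text L)>B$ for every $\alpha\ge2$ and large $n$. For $\alpha\ge\log_25$, the bound of L is asymptotically equal to the optimum.*

*(b) There are instances with three distinct power values on which $\operatorname{val}(\text L)\ge(2-o(1))B$ as $k\to\infty$.*

*Proof* To bound $B$, we average a family of trees and then choose $y$ anew. Constraints not involving $y$ hold by convexity.

(a) Average the $n$ paths obtained by deleting one side of the polygon. Fix a source $s$, and let $i$ be $h$ steps clockwise from $s$, where $1\le h\le n-1$. The two sides directed out of $i$ have $x^s$-values $(n-1-h)/n$ and $(h-1)/n$. For fixed $t$, the flow $f^{st}$ uses at most one of them.

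Putting $y^s$-value $\max\{n-1-h,h-1\}/n$ on one side at $i$ therefore satisfies (1f) and (2c). At the source, put value 1 on one side. Summing over $h$, each source pays $3n/4+O(1)$.

Now take a feasible solution to LP(L), and fix $s$. Let $Z$ be the total $z$-value of the diagonals. By (1b) and (1c), the sides have total value $n-1-Z$. Apply Lemma 4 to the two sides at every node. Since all $w_i=1$, summation gives

$$n-2\le\sum_iY^s_i(1)+2Z.$$

Let $\pi_\ell$ be the power between nodes $\ell$ steps apart, for $1\le\ell\le n/2$. At most two nodes are $\ell$ steps from $i$, so (1f) gives $Z\le2\sum_i\sum_{\ell\ge2}Y^s_i(\pi_\ell)$. Writing $\ell(i,j)$ for the number of steps between $i$ and $j$, we obtain

$$n-2\le\sum_{(i,j)\in A}\big(4\ell(i,j)-3\big)\,y^s_{ij}.$$

Each source thus pays at least $(n-2)\min_\ell\pi_\ell/(4\ell-3)$.

We have $\pi_\ell=(\sin(\pi\ell/n)/\sin(\pi/n))^\alpha\ge(2\ell/\pi)^\alpha$, which is at least $4\ell$ for $\ell\ge10$. For $\ell\le9$, $\pi_\ell$ tends to $\ell^\alpha$, and $\ell^\alpha\ge\ell^2\ge4\ell-3$ unless $\ell=2$. The minimum therefore tends to $\min\{1,2^\alpha/5\}$. The last assertion follows because a path along the boundary costs at most $n(n-1)$.

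(b) For every pair $\{a,a'\}$ of the $k$ destinations, add a *relay* joined to $a$ and $a'$ with power 1. Give every relay a private *twin*, joined to it with power $1/k$. Relays and twins are non-destinations. All other edges have a large power $K$.

Average the $k$ subdivided stars centred at the destinations, and fix $s$. If $s\notin\{a,a'\}$, each arc leaving the relay of $\{a,a'\}$ has $x^s$-value at most $1/k$, and each flow $f^{st}$ sends at most $1/k$ through this relay. The following $y^s$-values at power 1 therefore satisfy (1f), (1g) and (2c):

- $1/k$ at each of these $\binom{k-1}{2}$ relays;
- $2/k$ at each of the other $k-1$ relays;
- 1 at $s$, and $1/k$ at every other destination.

To satisfy (1e) and its counterpart in F2-VI, each relay also puts $2/k$ on the edge to its twin. Each source pays $k/2+O(1)$, independently of $K$.

Next consider a point satisfying the constraints of LP(X1-VI), equation (5a) and the inequalities of Lemma 4, with $z=0$ on all edges of power $K$. At a twin, the left inequality of (1d) forces the outgoing value to be zero. The right inequality then forces the incoming value to be zero. So a relay $i$ uses only its two edges of power 1, and by (1b) and (5a), Lemma 4 reads $\sum_jx^s_{ij}\le Y^s_i(1)$. All used arcs entering destinations come from relays, and their total value is $k-1$. The cost is therefore at least $k(k-1)$.

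Apart from the condition $z=0$, the constraints just used define a compact set independent of $K>1$. Suppose $\operatorname{val}(\text L)<k(k-1)-1$ for arbitrarily large $K$. A limit point of optimal solutions then has cost at most $k(k-1)-1$. It has $y=0$ on the edges of power $K$, and by (1b) and (1f) also $z=0$ there. This is a contradiction. Hence $\operatorname{val}(\text L)\ge k(k-1)-1$ for large $K$. □

## 5 Lower Bounds on Model Size

In this section, a *formulation* is any polyhedron with an affine map to $(x,y,z)$-space whose image contains all tree vectors. It may depend on the powers. It refines a model M if its image lies in the projection of LP(M). We count only inequalities, and allow any number of equations and variables.

The following is the standard fooling-set bound [13, 14], in the form we need.

**Lemma 5** *Let $T_1,\dots,T_N$ be tree vectors, with affine hull $\mathcal H$. Let $\varphi_1,\dots,\varphi_N$ be affine functions that are nonnegative on the intersection of $\mathcal H$ with the projection of LP(M). Suppose $\varphi_\rho(T_\rho)>0$ for all $\rho$, and $\varphi_\rho(T_{\rho'})\varphi_{\rho'}(T_\rho)=0$ for $\rho\ne\rho'$. Then every formulation refining M has at least $N-1$ inequalities.*

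*Proof* Intersect the polyhedron with the preimage of $\mathcal H$, which adds only equations. Fix a preimage of each $T_\rho$. By Farkas' lemma, each $\varphi_\rho$ agrees on this polyhedron with a nonnegative combination of the slacks of the inequalities and the constant 1. Choose a term of this combination that is positive at the preimage of $T_\rho$. If $\rho\ne\rho'$ chose the same slack, or both chose the constant, then $\varphi_\rho(T_{\rho'})$ and $\varphi_{\rho'}(T_\rho)$ would both be positive. □

Both applications use the same nodes and the same pattern. Let $n\ge2k\ge10$, and let $a$ be an integer with $1\le a\le(k-1)/2$. Partition $D$ into $\{s_0\}$, $D_1=\{1,\dots,a\}$ and $D_2$. Then $|D_2|\ge(k-1)/2\ge2$.

Put $m=\lfloor(n-k-a-1)/2\rfloor$, which is positive and $\Omega(n)$. Among the non-destinations, choose a set $J$ of $m$ *hubs*, and further distinct nodes $o,\mu_1,\dots,\mu_a,\eta_1,\dots,\eta_m$, called *ports*. Trees and functions are indexed by

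$$\rho=(j,s,t,h)\in J\times D_1\times D_2\times\{1,\dots,m\},$$

so that $N=\Omega(akn^2)$. For $\rho'=(j',s',t',h')$, we shall obtain

$$
\varphi_\rho(T_{\rho'})=
\begin{cases}
[h'\ge h] & j=j',\ s=s',\ t=t',\\
0 & j=j',\ s=s',\ t\ne t',\\
[s'\ge s] & j=j',\ s\ne s',\ t=t',\\
[h'<h] & j=j',\ s\ne s',\ t\ne t',
\end{cases}
\qquad
0\le\varphi_\rho(T_{\rho'})\le[h'<h]\ \text{ if }j\ne j'. \tag{10}
$$

The diagonal entries are 1. For $\rho\ne\rho'$, exchanging the two indices preserves the case, and in each case one of the two entries is zero. Thus (10) meets the conditions of Lemma 5.

**Proposition 6** *Let $n\ge2k\ge10$ and $R\ge3$. There is an instance with at most $R$ distinct power values on which every formulation refining X2-P has $\Omega(kn^2\min\{k,R\})$ inequalities. There is also a Euclidean instance on which $\Omega(k^2n^2)$ inequalities are needed.*

*Proof* We use only that, for every hub $j$ and every $h$,

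$$p_{jo}<p_{j\mu_1}<\dots<p_{j\mu_a}<p_{j\eta_h}.$$

This can be arranged with $a+2$ power values, and for the first claim we take $a=\min\{R-2,\lfloor(k-1)/2\rfloor\}$. It can also be arranged with points on a line, and for the second claim we take $a=\lfloor(k-1)/2\rfloor$.

In the tree $T_\rho$, hub $j$ is adjacent to $o$, $\mu_s$ and $\eta_h$. All destinations are leaves:

- $s_0$ and $s$ are attached to $o$;
- $t$ and the nodes of $D_1\setminus\{s\}$ are attached to $\eta_h$;
- the nodes of $D_2\setminus\{t\}$ are attached to $\mu_s$.

Put $S=\{\eta_l:l<h\}\cup\{\mu_l:l\ge s\}$ and

$$\varphi_\rho=Y^s_j(p_{j\mu_s})+\sum_{i\in S}z_{si}-\sum_{i\in S}x^t_{ij}.$$

*Nonnegativity.* The following equations hold for all trees of the family, and hence on $\mathcal H$. Only hub–port and port–destination edges have nonzero values. For source $s$, all arcs leaving another destination have value zero. Finally, $z_{ti}=\sum_{j'\in J}x^t_{ij'}$ for every port $i$.

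Take a solution to LP(X2-P) that projects into $\mathcal H$. The arcs entering $t$ have total $x^s$-value 1, so $f^{st}$ saturates them. Hence $f^{st}_{it}=z_{ti}$ for every port $i$. Flow can enter $i$ only from $s$, where it is at most $z_{si}$, and from hubs $j'$, where it is at most $x^t_{ij'}$ by (2b). Conservation at $i$ gives

$$f^{st}_{ji}\ge z_{ti}-z_{si}-\sum_{j'\in J\setminus\{j\}}x^t_{ij'}=x^t_{ij}-z_{si}.$$

Every $i\in S$ has $p_{ji}\ge p_{j\mu_s}$. Summing over $S$ and applying (2c) gives $\varphi_\rho\ge0$.

*Evaluation.* For $j=j'$, the three terms of $\varphi_\rho$ take the following values at $T_{\rho'}$.

| Case | $Y^s_j(p_{j\mu_s})$ | $\sum_{i\in S}z_{si}$ | $\sum_{i\in S}x^t_{ij}$ |
|---|---|---|---|
| $s=s',\ t=t'$ | $1$ | $0$ | $[h'<h]$ |
| $s=s',\ t\ne t'$ | $1$ | $0$ | $1$ |
| $s\ne s',\ t=t'$ | $[s'\ge s]$ | $[h'<h]$ | $[h'<h]$ |
| $s\ne s',\ t\ne t'$ | $[s'\ge s]$ | $[h'<h]$ | $[s'\ge s]$ |

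For $j\ne j'$, only the middle term can be nonzero, and it equals $[s\ne s'][h'<h]$. This is (10), so Lemma 5 applies. □

The next result explains why Corollary 1(b) has no counterpart for the common-flow models.

**Proposition 7** *On every instance with $n\ge2k\ge10$, every formulation refining F2 has $\Omega(k^2n^2)$ inequalities.*

*Proof* Take $a=\lfloor(k-1)/2\rfloor$. The tree $T_\rho$ now contains the path $s_0,\eta_h,j,\mu_s$. The destinations in $\{t\}\cup(D_1\setminus\{s\})$ are attached to $\mu_s$, and all remaining destinations are attached to $s_0$.

Call an arc *downward* if it occurs in one of these trees directed away from $s_0$. No two downward arcs are opposite. In a solution to LP(F2) that projects into $\mathcal H$, the vector $\bar x=x^{s_0}$ vanishes outside the downward arcs, and hence so do all flows. By (3), $g^t_{il}=x^t_{li}$ for every downward arc $(i,l)$ and every $t\in D$. The expression

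$$\varphi_\rho=\sum_{l<h}g^s_{\eta_lj}+\sum_{l\ge h}g^t_{\eta_lj}-\sum_{l<s}\big(g^s_{j\mu_l}+g^t_{j\mu_l}-\bar x_{j\mu_l}\big)$$

may therefore be read as a linear function of $x$.

By (4), the first two sums together are at least the common flow $\check g^{st}$ entering $j$. This is at least the common flow leaving $j$, which is at least the third sum. Thus $\varphi_\rho\ge0$.

If $j\ne j'$, then $\varphi_\rho(T_{\rho'})=0$. If $j=j'$, put $\sigma=[s\ne s']$ and $\tau=[t=t']$. These indicate whether $s$ and $t$ lie below the hub in $T_{\rho'}$. Then

$$\varphi_\rho(T_{\rho'})=\sigma[h'<h]+\tau[h'\ge h]-[s'<s](\sigma+\tau-1).$$

The four values of $(\sigma,\tau)$ give the four cases of (10), and Lemma 5 applies. □

Model X2-P itself has $O(k^2n^2)$ inequalities. Together with Corollary 1(b) and Proposition 6, this gives

**Corollary 2** *Let $n\ge2k\ge10$ and $R\ge3$. In the worst case over instances with at most $R$ power levels per node, the least number of inequalities in a formulation refining X2-P is $\Theta(kn^2\min\{k,R\})$.*

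## 6 Conclusion and Future Work

For every fixed $\varepsilon>0$, a model of size $O(kn^2)$ attains at least a $1/(1+\varepsilon)$ fraction of the bound of X2-VI. With a bounded number of power levels per node, nothing is lost. The new constraints can also be added to F2-VI through (3). By Proposition 5, this strictly strengthens that model, and for fixed $\varepsilon$ it does not change the order of its size.

Several questions remain open. The bounds of Section 5 concern containment of relaxations. They do not exclude a three-index model whose optimal value is always at least that of X2-VI or F2-VI. For refining X2-VI with $R\le k$ levels, a factor $R$ separates our upper and lower bounds. Finally, we have not tested the level models computationally, and the best choice of $\varepsilon$ in practice is yet to be determined.
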